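# Nested Extreme Components Analysis and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme components analysis (XCA) fits a Gaussian using the best combination of $d$ principal and minor components. Its solutions for different $d$ need not be nested. We determine how closely a single nested sequence of models can follow them, in the worst case over all dimensions $D$ and all positive definite sample covariances. Error is the KL divergence from the unrestricted Gaussian fit. Suppose the nested model may use $\lceil cd\rceil$ components where XCA uses $d$. If $c\le(1+\sqrt5)/2$, no constant bounds the ratio of their errors. If $(1+\sqrt5)/2<c<2$, the best constant is exactly $c(c-1)/(c^2-c-1)$, and at $c=2$ it jumps from 2 to 1. With no extra components and $d\le\delta D$, the best constant is exactly $(2-3\delta)/(1-2\delta)$ for $0<\delta<1/2$. The lower bounds allow arbitrary directions as components. The upper bounds are attained by an efficiently computable ordering of the eigenvectors.

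## 1 Introduction

Principal components analysis (PCA) returns one ordered list of directions, and the best model of any size is obtained by truncating that list. The same is true of minor components analysis (MCA). Welling, Agakov and Williams [9] combined the probabilistic versions of these methods [8, 10] into XCA, which fits the training data at least as well as either. They pointed out that the ordered list is lost: the solutions with $d$ and $d+1$ components can be disjoint. They also observed irregular changes in the solution on real data.

In this paper we ask how far XCA can be repaired in this respect. Disjoint optima do not settle the question, since some other list might be nearly optimal at every length. Alternating principal and minor components clearly matches XCA with twice as many components. We show that this factor of two cannot be reduced without at least doubling the worst-case error, and we find the whole trade-off below it. A constant-factor guarantee exists precisely when the factor exceeds the golden ratio.

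We know of no earlier quantitative answer. Berglund and Johansson [1] solve the same approximation problem as XCA at a fixed rank, for use in quasi-Newton methods. Bock and Andersen [3] treat a version in which the isotropic part is fixed. Each eigenvalue then has a fixed score, so nesting is automatic. The closest work on nesting is by Szwagier and Pennec [7], who enforce it for general subspace criteria by optimizing over flags of subspaces. Our lower bounds apply to any such method when it is judged by the XCA likelihood.

Our way of posing the question comes from incremental medians [5, 6], where nested solutions are compared with optimal ones in either cost or size. So does the general idea of assembling a chain from optima of different sizes. The golden ratio also occurs, in a different role, in an upper bound for incremental maximization [2].

## 2 Optimality vs. Nestedness

Consider five-dimensional data with spectrum

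$$2+2\epsilon,\quad 2+\epsilon,\quad 2,\quad 1,\quad 1. \tag{1}$$

XCA retains some eigenvalues and replaces the others by their mean. With two components it retains the minor ones, and its error vanishes as $\epsilon\to0$. With three components it retains the principal ones, and its error is zero. An ordering of the eigenvectors can follow only one of these choices, so its error at $d=2$ or $d=3$ exceeds the optimum by an arbitrarily large factor. The two solutions disagree about which part of the spectrum is noise.

Now allow about $cd$ components where XCA has $d$. An XCA solution of size $k$ matters only if $k<D/c$, since otherwise we may retain everything. If we list its components first, we also match XCA for all $k/c\le d\le k$. A conflict like the one above therefore needs a solution of size $d<D/c^2$ whose noise eigenvalues are disjoint from those of the first. This requires $d+k\ge D$, and hence

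$$\frac1c+\frac1{c^2}>1,\qquad\text{i.e.}\qquad c<\varphi\stackrel{\rm def}{=}\frac{1+\sqrt5}{2}. \tag{2}$$

This count suggests the threshold. To prove it, we must control solutions whose noise eigenvalues overlap, handle all sizes at once, and account for components that are not eigenvectors.

## 3 Nested Extreme Components Analysis

### 3.1 A Nested Family of Models

Let $S$ be a positive definite $D\times D$ sample covariance with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. The error of a model covariance $C$ is

$$\operatorname{tr}(C^{-1}S)-\log\det(C^{-1}S)-D=2\,\mathrm{KL}\big(\mathcal N[0,S]\,\|\,\mathcal N[0,C]\big). \tag{3}$$

For $N$ centered data cases, this is $2/N$ times the log-likelihood lost by using $C$ in place of $S$.

An XCA model with $d$ components is a positive definite $C$ that acts as a scalar $\sigma^2$ on a subspace $V$ of dimension $g=D-d$. We call $V$ the noise space. The components span $V^\perp$.

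Write $A_V$ for the compression of a matrix $A$ to $V$. For a given $V$, the best model has the block $S_{V^\perp}$ on $V^\perp$ and has $\sigma^2=\operatorname{tr}(S_V)/g$. Since $\det S_{V^\perp}=\det S\cdot\det\big((S^{-1})_V\big)$, its error is

$$\Delta(V)=g\log\frac{\operatorname{tr}(S_V)}{g}+\log\det\big((S^{-1})_V\big),\qquad \Delta(\{0\})=0. \tag{4}$$

Shrinking $V$ enlarges the model class and cannot increase $\Delta$. Also, $\Delta(V)=0$ exactly when $V$ lies in an eigenspace of $S$. The error of XCA is

$$E_d=\min_{\dim V=D-d}\Delta(V),$$

which is non-increasing in $d$.

A *nested family* is a chain $\mathbb R^D=V_0\supset V_1\supset\dots\supset V_D$ with $\dim V_t=D-t$. We put $V_t=\{0\}$ for $t>D$. Thus components are added one at a time in arbitrary directions, and all remaining parameters are refitted at each size.

### 3.2 The Cost of a Gap

If $V$ is spanned by the eigenvectors with indices in $G$, eqn. 4 becomes

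$$K(G)=|G|\log\Big(\frac1{|G|}\sum_{i\in G}\lambda_i\Big)-\sum_{i\in G}\log\lambda_i=\min_{s>0}\sum_{i\in G}\psi(\lambda_i/s), \tag{5}$$

where $\psi(x)=x-1-\log x\ge0$ and $K(\emptyset)=0$. Following [9], we call an interval of indices a *gap*. We use one published result ([9, Section 3]; see also [1, Theorems 2 and 6]): *for each $0\le d<D$ there is a gap*

$$G_d=\{p_d+1,\dots,D-m_d\},\qquad p_d+m_d=d,$$

*with $K(G_d)=E_d$.* This solution has $p_d$ principal and $m_d$ minor components. We fix one such gap for each $d$.

We need three properties of $K$. The last says that two cheap sets with a large overlap have a cheap union, whatever the range of the eigenvalues.

**Lemma 1**

- *(a) If $X\subseteq Y$, then $K(X)\le K(Y)$.*
- *(b) Every nonempty gap $G$ has an endpoint whose removal leaves cost at most $(1-1/|G|)K(G)$.*
- *(c) For all index sets $X$ and $Y$,*

$$|X\cap Y|\,K(X\cup Y)\le |Y|\,K(X)+|X|\,K(Y). \tag{6}$$

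### 3.3 An Algorithm for Nested XCA

The algorithm takes a factor $1\le c<2$ and an integer *anchor* $0\le k<D$. It builds nested gaps $H_t=\{P_t+1,\dots,D-M_t\}$ with $P_t+M_t=t$.

1. Set $H_k=G_k$.
2. For $t=k+1,\dots,D$, obtain $H_t$ from $H_{t-1}$ by removing an endpoint as in Lemma 1(b).
3. For $t=k-1,\dots,0$, put $d=\lfloor t/c\rfloor$. Call $P_{t+1}$ *eligible* if it exceeds $p_d$, and $M_{t+1}$ eligible if it exceeds $m_d$. Obtain $(P_t,M_t)$ by lowering one eligible count by one. If both are eligible, lower the larger, breaking ties arbitrarily.

Some count is always eligible, because $t+1>d$. With prefix sums of $\lambda_i$ and $\log\lambda_i$, each gap can be evaluated in constant time. Given the spectrum, all the $G_d$ and $H_t$ are therefore found in $O(D^2)$ operations.

## 4 Properties of the Optimal Nested Family

For $c\ge1$, call a nested family *$(c,R)$-accurate* if

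$$\Delta(V_{\lceil cd\rceil})\le R\,E_d\qquad\text{for all integers }0\le d<D. \tag{7}$$

Let $R(c)$ be the infimum of those $R$ for which every positive definite $S$, in every dimension, has a $(c,R)$-accurate family. The family may depend on $S$ and $c$. All proofs are in the appendices.

**Theorem 1**

- *If $1\le c\le\varphi$, then $R(c)=\infty$.*
- *If $\varphi<c<2$, then*
$$R(c)=\frac{c(c-1)}{c^2-c-1}.$$
*The algorithm achieves this bound when its anchor minimizes $E_k/(D-ck)$ over the integers $0\le k<D/c$.*
- *If $c\ge2$, then $R(c)=1$.*

Table 1: The best possible error ratio as a function of $c$.

| $c$ | $\le\varphi$ | 1.7 | 1.8 | 1.9 | 1.99 | $\ge2$ |
|---|---|---|---|---|---|---|
| $R(c)$ | $\infty$ | 6.26 | 3.27 | 2.41 | 2.03 | 1 |

Often only small models are wanted and no extra components are available. For $0<\delta<1$, let $Q(\delta)$ be the infimum of those $R$ for which every positive definite $S$, in every dimension, has a nested family with $\Delta(V_d)\le R\,E_d$ for all $d\le\delta D$.

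**Theorem 2**

- *If $0<\delta<1/2$, then*
$$Q(\delta)=\frac{2-3\delta}{1-2\delta}.$$
*The algorithm achieves this bound with $c=1$ and anchor $\lfloor\delta D\rfloor$.*
- *If $1/2\le\delta<1$, then $Q(\delta)=\infty$.*

In particular, the worst-case cost of nesting tends to a factor of two as $\delta\to0$. In both theorems, allowing directions other than eigenvectors gives no improvement in the worst case.

The examples that give the exact constants have widely spread eigenvalues. The failure below the golden ratio does not need this.

**Proposition 3** *Fix $1\le c<\varphi$ and $\kappa>1$. For all sufficiently large $D$ and every finite $R$, some $D\times D$ covariance with condition number at most $\kappa$ has no $(c,R)$-accurate family.*

Nor do the lower bounds need repeated eigenvalues. In a fixed dimension the nested families form a compact set, and $\Delta$ and $E_d$ are continuous. The covariances admitting a given guarantee therefore form a closed subset of the positive definite matrices. Each counterexample thus survives all sufficiently small perturbations.

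## 5 Examples

**Simple orderings**
Neither PCA nor MCA has a finite guarantee for any fixed $c$. For large $D$ they fail on the spectra $(2,\dots,2,1)$ and $(2,1,\dots,1)$ respectively, both of which have $E_1=0$.

Greedily retaining the eigenvector that lowers $K$ most also fails. Take the spectrum $(\Lambda,\Lambda,1,\dots,1)$, for which $E_2=0$. A set containing a large eigenvalue and $j$ unit eigenvalues costs $j\log\Lambda+O(1)$. For large $\Lambda$, the greedy rule therefore retains all $D-2$ minor components first.

**Two levels**
The lower bound in Theorem 1 uses $q=\lfloor(D-2)/c\rfloor$ and the spectrum

$$2\Lambda\ge\lambda_1>\dots>\lambda_q\ge\Lambda>1,\qquad\lambda_{q+1}=\dots=\lambda_D=1. \tag{8}$$

Here $E_q=0$, which forces an accurate family to remove all the large directions from its noise space. To leading order in $\log\Lambda$, this brings no benefit until the last of them is gone. Meanwhile XCA gains $\log\Lambda$ from each minor component.

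**Three levels**
The lower bound in Theorem 2 uses $n=\lfloor\delta D\rfloor$, $r=\lfloor\sqrt D\rfloor$, $q=n-r$, $b=D/r$ and the spectrum

$$\underbrace{\Lambda,\dots,\Lambda}_{q},\quad\underbrace{1,\dots,1}_{D-n},\quad\underbrace{\Lambda^{-b},\dots,\Lambda^{-b}}_{r}. \tag{9}$$

Just before a nested family finishes removing the large directions, it pays both for them and for the remaining small ones. XCA can avoid either payment.

## 6 Discussion

We have found the exact worst-case cost of giving XCA a single ordered list of components, both with extra components and over a restricted range of sizes. Both theorems also hold for the reversed KL divergence, because inverting $S$ and $C$ reverses eqn. 3 and preserves noise spaces.

Several questions remain. We have not determined the best constant when $c>1$ and $d\le\delta D$ are combined, or the exact constants under a bound on the condition number. Our results also concern the fit to a given covariance. Minor components are prone to overfitting [4, 9], and it would be useful to know how nesting affects test likelihood.

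## A Proofs of the Upper Bounds

**Proof of Lemma 1.** Part (a) follows from eqn. 5 and $\psi\ge0$.

For (b), fix the optimal $s$ for $G$. Since $\psi$ is convex, a largest term $\psi(\lambda_i/s)$ occurs at an endpoint. This term is at least $K(G)/|G|$. Remove it and minimize again over $s$.

For (c), assume $X\cap Y\ne\emptyset$. Eqn. 5 defines $K$ for any finite multiset of positive numbers, and (a) still holds. Let $X\otimes Y$ be the multiset of products $\lambda_i\lambda_j$ with $(i,j)\in X\times Y$. Its arithmetic and geometric means both factorize, so

$$K(X\otimes Y)=|Y|K(X)+|X|K(Y). \tag{10}$$

Map $(i,j)\in(X\cap Y)\times(X\cup Y)$ to $(i,j)$ if $j\in Y$, and to $(j,i)$ otherwise. This is an injection into $X\times Y$ that preserves products. Hence $(X\cap Y)\otimes(X\cup Y)$ is a sub-multiset of $X\otimes Y$. By (a) and eqn. 10,

$$|X\cap Y|K(X\cup Y)+|X\cup Y|K(X\cap Y)\le|Y|K(X)+|X|K(Y).$$

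Dropping the second term on the left gives eqn. 6. ∎

The next lemma describes the gaps built in step 3 of the algorithm.

**Lemma 2** *Let $t<k$ and $d=\lfloor t/c\rfloor$, and suppose $d+k<D$. Then at least one of the following holds.*

- *(i) For some $d'$ with $d\le d'\le k/c$ and $(c-1)d'\le d$,*
$$K(H_t)\le\Big(1+\frac{D-t}{D-d-d'}\Big)E_d.$$
- *(ii)*
$$K(H_t)\le\frac{(D-k)E_d+(D-t-d)E_k}{D-k-d}.$$

**Proof.** Suppose the iteration with index $u<k$ lowers the principal count, and put $e=\lfloor u/c\rfloor$. Then

$$P_u\ge p_e\qquad\text{and}\qquad P_u+1\ge(c-1)e. \tag{11}$$

The first inequality is eligibility. For the second, if both counts were eligible, then $P_{u+1}\ge(u+1)/2\ge ce/2\ge(c-1)e$. Otherwise $M_{u+1}\le m_e\le e$, so $P_{u+1}\ge u+1-e\ge(c-1)e$. The same statements hold for the minor count.

The argument below is symmetric in the two ends of the spectrum, so assume that iteration $t$ lowers the minor count. Then $M_t\ge m_d$. If also $P_t\ge p_d$, then $H_t\subseteq G_d$ and (i) holds with $d'=d$. Otherwise put

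$$x=p_d-P_t\in\{1,\dots,d\},\qquad X=\{p_d+1,\dots,D-M_t\}\subseteq G_d.$$

Then $K(X)\le E_d$ and $|X|=D-t-x$. There are two cases.

*Some iteration $u$ with $t<u<k$ lowers the principal count.* Take the least such $u$ and put $d'=\lfloor u/c\rfloor$, so that $d\le d'\le k/c$. We have $P_t=P_u$, and eqn. 11 gives

$$P_t\ge p_{d'},\qquad(c-1)d'\le P_t+1\le p_d\le d.$$

If $M_t\ge m_{d'}$, then $H_t\subseteq G_{d'}$, and (i) follows from $E_{d'}\le E_d$. Otherwise let $Y=\{P_t+1,\dots,D-m_{d'}\}\subseteq G_{d'}$. Then $K(Y)\le E_d$ and

$$|X\cap Y|=D-p_d-m_{d'}\ge D-d-d'>0.$$

Thus $X\cup Y=H_t$ and $|X|+|Y|=|X\cap Y|+D-t$. Eqn. 6 gives (i).

*No such iteration exists.* Then $P_t=p_k$. Take $Y=G_k\subseteq H_t$. We have $|X\cap Y|=D-k-x>0$ and $X\cup Y=H_t$, so eqn. 6 gives

$$K(H_t)\le\frac{D-k}{D-k-x}E_d+\frac{D-t-x}{D-k-x}E_k.$$

Both coefficients increase with $x$, the second because $t<k$. Replacing $x$ by $d$ gives (ii). ∎

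**Upper bound in Theorem 1.** For $c\ge2$, alternate principal and minor components. After $2d$ steps the remaining gap is contained in $G_d$, so $R(c)\le1$.

Now let $\varphi<c<2$ and put $\gamma=c^2-c-1$. Then $0<\gamma<c-1<1$, and the claimed bound equals $1+1/\gamma$. Fix $d$ and let $t=\lceil cd\rceil$, so that $\lfloor t/c\rfloor=d$. We may assume $t<D$, since otherwise the error is zero. Then $d<D/c$, and the choice of anchor gives

$$E_k\le\frac{D-ck}{D-cd}\,E_d. \tag{12}$$

If $t\ge k$, repeated use of Lemma 1(b) yields

$$K(H_t)\le\frac{D-t}{D-k}E_k\le\frac{D-t}{D-cd}\cdot\frac{D-ck}{D-k}E_d\le E_d.$$

If $t<k$, then $d<k/c<D/c^2$. Hence $d+k<(c^{-2}+c^{-1})D<D$, and Lemma 2 applies.

In case (i), we use $d\ge(c-1)d'$, the identity $1-\gamma(c-1)=c^2(2-c)$, and $d'<D/c^2$ to get

$$(D-d-d')-(c-1)(D-cd)=(2-c)D+\gamma d-d'\ge(2-c)(D-c^2d')\ge0.$$

As $D-t\le D-cd$, the factor in (i) is at most $1+1/(c-1)\le1+1/\gamma$.

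In case (ii), put $\alpha=d/D$ and $\beta=k/D$, so that $\alpha\le\beta/c$ and $\beta<1/c$. Note that

$$\frac{D-t-d}{D-cd}\le1-\frac{d}{D-cd}\le1-\alpha.$$

By eqn. 12, $K(H_t)$ is therefore at most $E_d$ times

$$\frac{1-\beta+(1-\alpha)(1-c\beta)}{1-\beta-\alpha}=1+\frac{1-c\beta+c\alpha\beta}{1-\beta-\alpha}\le1+\frac{1-c\beta+\beta^2}{1-\beta-\beta/c}. \tag{13}$$

The function $\gamma(1-c\beta+\beta^2)-(1-\beta-\beta/c)$ is convex in $\beta$. It equals $\gamma-1<0$ at $\beta=0$ and vanishes at $\beta=1/c$, so it is non-positive in between. Thus the right side of eqn. 13 is at most $1+1/\gamma$. ∎

**Upper bound in Theorem 2.** Let $\delta<1/2$, $c=1$ and $k=\lfloor\delta D\rfloor$. The gap $H_k$ is optimal. For $t=d<k$ we have $d+k<D$, so Lemma 2 applies. Using $d'\le k$ in case (i) and $E_k\le E_d$ in case (ii), we obtain in both cases

$$K(H_d)\le\Big(1+\frac{D-d}{D-d-k}\Big)E_d.$$

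This factor increases with $d$ and $k$. It is therefore at most $1+(1-\delta)/(1-2\delta)=(2-3\delta)/(1-2\delta)$. ∎

## B Proofs of the Lower Bounds

Taking $d=0$ and a non-scalar $S$ shows that every universal guarantee has $R\ge1$. This completes the case $c\ge2$.

Below, $O(1)$ denotes a quantity bounded in terms of $D$ alone, and $\Pi_L$ is the orthogonal projection onto $L$. We bound the error of XCA from above using a consequence of eqn. 5,

$$K(G)\le\sum_{i\in G}\log\frac{\max_{j\in G}\lambda_j}{\lambda_i}. \tag{14}$$

We bound the error of an arbitrary noise space from below as follows.

**Lemma 3** *Suppose $\lambda_1\le2\Lambda$. Let $V$ have dimension $g$ and contain a unit vector $v$ with $v^TSv\ge\Lambda/2$. If $\mu_1,\dots,\mu_{g-1}$ are any $g-1$ of the eigenvalues of $(S^{-1})_V$, then*

$$\Delta(V)\ge\sum_{i=1}^{g-1}\log(\Lambda\mu_i)-O(1).$$

**Proof.** We have $\operatorname{tr}(S_V)\ge\Lambda/2$, and the remaining eigenvalue of $(S^{-1})_V$ is at least $1/(2\Lambda)$. Insert both bounds into eqn. 4. ∎

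**Lower bound in Theorem 1.** Fix $1\le c<2$ and suppose that a finite $R$ works for all covariances. Take $D$ large and let $S$ have the spectrum in eqn. 8. Let $L$ be the eigenspace of the eigenvalue 1, and let $(V_t)$ be a $(c,R)$-accurate family.

Since $E_q=0$, the space $V_{\lceil cq\rceil}$ lies in an eigenspace. Its dimension is at least 2 and the large eigenvalues are simple, so

$$V_{\lceil cq\rceil}\subseteq L. \tag{15}$$

Let $T$ be the first index for which every unit vector $v\in V_T$ has $\|\Pi_Lv\|^2\ge1/2$. Eqn. 15 gives $T\le D-2$. Any subspace of dimension greater than $D-q$ contains a nonzero vector of $L^\perp$, so $T\ge q$.

By the minimality of $T$, the space $V_{T-1}$ contains a unit vector with $v^TSv\ge\Lambda/2$. It also contains $V_T$, whose unit vectors satisfy $v^TS^{-1}v\ge1/2$. By the min-max principle, $(S^{-1})_{V_{T-1}}$ has $D-T$ eigenvalues of size at least $1/2$. Lemma 3 gives

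$$\Delta(V_{T-1})\ge(D-T)\log\Lambda-O(1).$$

Put $d=\lfloor(T-1)/c\rfloor$, so that $\lceil cd\rceil\le T-1$ and $d\ge T/c-2$. Retaining $d$ minor components and using eqn. 14, we find

$$\Delta(V_{T-1})\le\Delta(V_{\lceil cd\rceil})\le R\,E_d\le R\big[\max(D-q-d,\,0)\log\Lambda+O(1)\big].$$

Let $\Lambda\to\infty$ along a sequence on which $T$ is constant. Since $D-T\ge2$, the last two displays force $D-q+2-T/c>0$ and

$$R\ge\frac{D-T}{D-q+2-T/c}=c\,\frac{D-T}{c(D-q+2)-T}. \tag{16}$$

For large $D$ we have $c(D-q+2)\le D$, because $c(D-q)/D\to c-1<1$. The right side of eqn. 16 is then non-decreasing in $T$ on the range where its denominator is positive. As $T\ge q$, it follows that

$$R\,(D-q+2-q/c)\ge D-q.$$

Dividing by $D$ and letting $D\to\infty$ gives

$$R\,(c^2-c-1)\ge c(c-1).$$

For $1\le c\le\varphi$, no $R\ge1$ satisfies this inequality. For $\varphi<c<2$, it is the claimed bound. ∎

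**Lower bound in Theorem 2.** Fix $0<\delta<1/2$ and suppose that a finite $R$ works for all covariances. Use the spectrum in eqn. 9, with $D$ large enough that $q>r$ and $D-n>b$. Call its eigenspaces $L_+$, $L_0$ and $L_-$, in decreasing order of eigenvalue. Let $(V_t)$ be a family achieving the ratio $R$.

Since $E_n=0$ and $\dim V_n=D-n>n$, we must have $V_n=L_0$. For $t\le n$ we can therefore write

$$V_t=L_0\oplus Z_t,\qquad Z_t\subseteq L_+\oplus L_-,\qquad\dim Z_t=n-t.$$

Let $T$ be the first index for which every unit vector $v\in Z_T$ has $\|\Pi_{L_-}v\|^2\ge1/2$. The condition holds vacuously at $n$, and it forces $\dim Z_T\le r$. Hence $q\le T\le n$. Put $j=n-T$.

The space $Z_{T-1}$ contains a unit vector with $v^TSv\ge\Lambda/2$. The matrix $(S^{-1})_{V_{T-1}}$ is block diagonal. Its block on $L_0$ is the identity. Its block on $Z_{T-1}\supset Z_T$ has $j$ eigenvalues of size at least $\Lambda^b/2$, by the min-max principle. Applying Lemma 3 to these $D-n+j=D-T$ eigenvalues gives

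$$\Delta(V_{T-1})\ge(D-T+jb)\log\Lambda-O(1). \tag{17}$$

Next we bound $E_{T-1}$ in two ways, using eqn. 14. Retaining $T-1\ge r$ minor components leaves the $q$ large eigenvalues and $D-T+1-q$ unit eigenvalues. Since $T\ge q$,

$$E_{T-1}\le(D-2q+1)\log\Lambda. \tag{18}$$

If $T>q$, we may instead retain $q$ principal and $T-1-q$ minor components. This leaves the unit eigenvalues and $j+1$ small ones, so

$$E_{T-1}\le(j+1)b\log\Lambda. \tag{19}$$

If $T=q$, then $(j+1)b=(r+1)b>D$, and eqn. 19 follows from eqn. 18.

Let $\Lambda\to\infty$ along a sequence on which $T$ is constant. Eqns. 17–19 give

$$R\ge\frac{(j+1)b+(D-T-b)}{\min\{(j+1)b,\;D-2q+1\}}\ge1+\frac{D-n-b}{D-2q+1}.$$

As $D\to\infty$, we have $n/D\to\delta$, $q/D\to\delta$ and $b/D\to0$. Hence $R\ge1+(1-\delta)/(1-2\delta)$, as claimed.

Finally, $Q$ is non-decreasing and this bound diverges as $\delta\uparrow1/2$. Thus $Q(\delta)=\infty$ for $\delta\ge1/2$. ∎

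**Proof of Proposition 3.** Let $q=\lfloor(D-2)/c\rfloor$, $d=D-q$ and $t=\lceil cd\rceil$. Since $c<\varphi$, we have $c-1<1/c$, so $t<q$ for large $D$.

Fix $1<\Lambda<\kappa$ and a subspace $L$ of dimension $D-q$. For $0<\epsilon<\kappa-\Lambda$, let $S_\epsilon$ be the identity on $L$ and have $q$ distinct eigenvalues in $[\Lambda,\Lambda+\epsilon]$ on $L^\perp$. Its condition number is at most $\kappa$.

Suppose every $S_\epsilon$ has a $(c,R)$-accurate family. As in eqn. 15, $V_{\lceil cq\rceil}$ is a nonzero subspace of $L$, so $V_t$ contains a unit vector of $L$. Since $t<q$, it also contains a unit vector of $L^\perp$. Retaining the $d$ minor components and using eqn. 14 shows that

$$\Delta(V_t)\le R\,E_d\le R\,q\log(1+\epsilon/\Lambda).$$

Let $\epsilon\to0$ along a sequence on which $V_t$ and the two unit vectors converge. By continuity, the limiting space has zero error for the covariance $\Pi_L+\Lambda\Pi_{L^\perp}$. It must therefore lie in $L$ or in $L^\perp$. But it contains a unit vector from each, which is a contradiction. ∎
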